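# On minimax estimates of the expectation under weak moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ take values on the real line or in a separable Hilbert space. Suppose that all we know about its distribution is a bound $\mathbf E\varphi(\|X\|)\le1$, where $\varphi$ is convex, differentiable and superlinear. If $x\varphi'(x)\le\frac98\varphi(x)$, we determine exactly the minimax mean squared error of estimating $m=\mathbf EX$ from $n\ge10$ i.i.d. observations, and we give an explicit minimax estimate. Every distribution with finite mean satisfies a bound of this kind. In particular, for $1<p\le9/8$ and $n\ge10$,

$$\inf_{m_n}\ \sup_{\mathbf E\|X\|^p\le1}\mathbf E\{\|m_n-m\|^2\}=\frac{\gamma^\gamma n^n}{(n+\gamma)^{n+\gamma}},\qquad \gamma=\frac{2(p-1)}p .$$

For real $X$ and every $1<p<2$, we prove that the normalized minimax $L_1$ and $L_2$ errors converge, and we identify the limits through an estimation problem for a Poisson process. The average does not attain the $L_1$ constant, and no estimate of the form $\sum_i f_n(X_i)$ attains the $L_2$ constant. For $1.7\le p<2$ the closed formula above fails for all large $n$.

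## 1 Introduction

Let $X$ be a random element of a real separable Hilbert space $\mathcal H\neq\{0\}$, for example the real line. We wish to estimate $m=\mathbf EX$ by a function $m_n=m_n(D_n)$ of a sample

$$D_n=(X_1,\dots,X_n)$$

of independent copies of $X$. Write $\widehat m_n=\sum_{i=1}^nX_i/n$ for the average.

Antos [1] showed that finiteness of the mean alone gives no rate of convergence, whatever the estimate. If $X$ is real and has a finite $p^{\rm th}$ moment, $1<p\le2$, the inequality of von Bahr and Esseen [3] gives

$$\mathbf E\{|\widehat m_n-m|^p\}\le 2n^{1-p}\,\mathbf E\{|X-m|^p\}.\tag{1}$$

Antos proved that the resulting rate $n^{-(p-1)/p}$ cannot be improved, and pointed out that this leaves room only for a better constant.

What, then, is the best constant, and which estimate attains it? For $p<2$ the $L_1$ error of the average is $o(n^{-(p-1)/p})$ at each fixed distribution (Pyke and Root [15]), so we ask the question for the worst case under a given moment bound.

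Call $\varphi:[0,\infty)\to[0,\infty)$ a *moment function* if it is convex and differentiable, vanishes exactly at $0$, and satisfies $\varphi(x)/x\to\infty$ as $x\to\infty$. Say that it has *index at most $p$* if $x\varphi'(x)\le p\varphi(x)$ for all $x$, that is, if $\varphi(x)/x^p$ is nonincreasing. Let $\mathcal D(\varphi)$ be the class of distributions with $\mathbf E\varphi(\|X\|)\le1$, and put

$$R_n(\varphi)=\inf_{m_n}\sup_{\mathcal D(\varphi)}\mathbf E\{\|m_n-m\|^2\},\qquad L_n(\varphi)=\inf_{m_n}\sup_{\mathcal D(\varphi)}\mathbf E\{\|m_n-m\|\}.$$

The estimates may depend on $\varphi$.

For $\varphi(x)=x^p$ with $p\ge2$, the solution of the binomial problem by Hodges and Lehmann [11] gives $R_n(\varphi)=(1+\sqrt n)^{-2}$, attained by $\widehat m_n\sqrt n/(1+\sqrt n)$. To our knowledge, no corresponding result has been available for any $1<p<2$.

There is a simple lower bound, based on the type of example used in the introduction of [1] (the idea goes back to Bahadur and Savage [2]). Fix a unit vector $u$. Let $X$ equal $au$ with probability $\epsilon$ and $0$ otherwise, and compare it with $-X$. The expectations are $\pm\epsilon au$. Under both distributions the sample consists of zeros with probability $(1-\epsilon)^n$. So for any estimate and $j=1,2$, one of the two distributions has

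$$\mathbf E\{\|m_n-m\|^j\}\ge(1-\epsilon)^n(\epsilon a)^j.\tag{2}$$

Taking $\epsilon=1/\varphi(a)$, we get

$$R_n(\varphi)\ge r_n(\varphi)\stackrel{\rm def}{=}\max_{a:\,\varphi(a)\ge1}\Big(1-\frac1{\varphi(a)}\Big)^n\Big(\frac a{\varphi(a)}\Big)^2.\tag{3}$$

In Section 2 we prove that (3) is an *equality* for every moment function of index at most $9/8$, every $n\ge10$ and every dimension. These classes cover all distributions with finite mean. In Section 3 we treat real variables in the whole range $1<p<2$. There we characterize the best constants, in general without a closed form, and show that the average can always be improved upon.

## 2 Exact minimax risk

We first define the estimate. Let $a$ be a point where the maximum in (3) is attained, and put

$$\lambda=\frac n{\varphi(a)-1},\qquad \theta=\frac a{\varphi(a)},\qquad \tau=\lambda a=(n+\lambda)\theta .$$

Let $I=\{i:\|X_i\|>3\tau/2\}$ be the set of indices of the large observations, and let

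$$m_n^*=\theta\left(\sum_{i\notin I}\frac{X_i}{\tau+\|X_i\|}+\frac1{|I|}\sum_{i\in I}\frac{X_i}{\|X_i\|}\right),$$

where the second term is $0$ if $I$ is empty.

**Theorem 1** *Let $\varphi$ be a moment function of index at most $9/8$, and let $n\ge10$. Then*

$$R_n(\varphi)=\sup_{\mathcal D(\varphi)}\mathbf E\{\|m_n^*-m\|^2\}=r_n(\varphi).$$

REMARK. An observation much smaller than $\tau$ enters $m_n^*$ with weight close to $1/(n+\lambda)$, almost as in the average. The large observations together contribute a vector of length at most $\theta$, regardless of their number and size. □

REMARK. Every distribution with $\mathbf E\|X\|<\infty$ belongs to a class covered by Theorem 1. Let $\varphi'$ be positive and continuous, and let it increase to infinity so slowly that $\varphi'(x)/x^{1/8}$ decreases and $\mathbf E\varphi(\|X\|)<\infty$. Then divide $\varphi$ by a constant. □

For $\varphi(x)=x^p$ write

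$$\beta=\frac{p-1}p,\qquad\gamma=2\beta .$$

In (3) we then maximize $(1-\epsilon)^n\epsilon^\gamma$, which gives $\epsilon=\gamma/(n+\gamma)$. Thus we get:

**Corollary 1** *For $1<p\le9/8$ and $n\ge10$, the minimax mean squared error under $\mathbf E\{\|X\|^p\}\le1$ is*

$$\frac{\gamma^\gamma n^n}{(n+\gamma)^{n+\gamma}} .$$

*It is attained by $m_n^*$ with $\theta=(\gamma/(n+\gamma))^\beta$ and $\tau=(n+\gamma)\theta$.* □

For the $L_1$ error, which is the criterion of [1], the same estimate is nearly minimax and the average is not:

**Corollary 2** *If the moment function $\varphi$ has index at most $p\le9/8$ and $n\ge10$, then*

$$2^{-\beta}\sqrt{r_n(\varphi)}\le L_n(\varphi)\le\sup_{\mathcal D(\varphi)}\mathbf E\{\|m_n^*-m\|\}\le\sqrt{r_n(\varphi)},$$

$$\sup_{\mathcal D(\varphi)}\mathbf E\{\|\widehat m_n-m\|\}\ge2^{1/p}\sqrt{r_n(\varphi)} .$$

*Here $2^\beta<1.081$ and $2^{1/p}>1.85$.*

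PROOF. The upper bound follows from Theorem 1. For the lower bounds, put mass $1/(2\varphi(a))$ at $\pm2^{1/p}au$ and the rest at $0$. Both distributions are in $\mathcal D(\varphi)$, and their expectations have length $2^{-\beta}\theta$. A sample of zeros has probability at least $(1-1/\varphi(a))^{n/2}$, so (2) gives the bound on $L_n(\varphi)$. For the average use in addition that $\mathbf E|Z|=2\mathbf E\{Z^-\}$ for a centered real variable $Z$. □

REMARK. Let $\kappa>0$ and $\varphi(x)=x\log^\kappa(e^{1+8\kappa}+x)$. This is a moment function of index at most $9/8$. The proof of Theorem 1 shows that $\varphi(a)\ge n$, so $\theta\le(1+o(1))\log^{-\kappa}n$. Using (2) with an atom at $n$, we get

$$L_n(\varphi)\sim\sqrt{R_n(\varphi)}\sim\log^{-\kappa}n .$$

This is the rate suggested in the last remark of [1], with its exact constant. The worst $L_1$ error of the average is at least $(2-o(1))\log^{-\kappa}n$. □

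REMARK. Optimal rates under moment conditions weaker than a finite variance were obtained by Bubeck, Cesa-Bianchi and Lugosi [4], Devroye, Lerasle, Lugosi and Oliveira [9], and Cherapanamjeri, Tripuraneni, Bartlett and Jordan [7]. Work on constants has concentrated on deviation probabilities. See Catoni [6] and Lee and Valiant [13] for finite variance, and Degenne and Mathieu [8] and van Parys and Zwart [14] for heavier tails. Theorem 1 says that a prior on two distributions is least favourable. A parametric precedent is the result of Casella and Strawderman [5] on a normal mean restricted to a short interval. □

The theorem follows by rescaling from the next lemma. Call $y\in\mathcal H$ *large* if $\|y\|>3/2$. Put $\psi(y)=0$ for large $y$, and $\psi(y)=y/(1+\|y\|)$ otherwise.

**Lemma 1** *Let $n\ge10$, $0<\lambda\le2/9$, $N=n+\lambda$ and $B=1-\lambda/2$. Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing, with $g(t)\ge t-1/2$ and $g(t)/t^{9/8}$ nonincreasing. Let $Y,Y_1,\dots,Y_n$ be i.i.d. in $\mathcal H$ with*

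$$N\,\mathbf Eg(\|Y\|)\le B.\tag{4}$$

*Let $S=\sum_i\psi(Y_i)$, and let $U$ be the average of $Y_i/\|Y_i\|$ over the large $Y_i$, with $U=0$ if there are none. Then*

$$\mathbf E\{\|S+U-N\mathbf EY\|^2\}\le(n/N)^n.$$

PROOF. We bound the risk in terms of four real parameters of the distribution, and then use (4) to eliminate three of them. Put

$$\mu=N\,\mathbf P\{Y\text{ is large}\},\quad V=N\,\mathbf E\{\|\psi(Y)\|^2\},\quad w=\mathbf E\psi(Y),\quad M=N\,\mathbf E\{Y-\psi(Y)\}.$$

Write $M=bu$ with $b\ge0$ and $\|u\|=1$. Let $\sigma=\mathbf E\{Y/\|Y\|\mid Y\text{ is large}\}$, with $\sigma=u$ if $\mu=0$, and let

$$\eta=\mu\,(1-\langle u,\sigma\rangle)/2\ge0.$$

The four parameters are $\mu$, $V$, $b$ and $\eta$.

*Step 1: the risk.* Put

$$q=(1-\mu/N)^n,\qquad q_1=(1-\mu/N)^{n-1},\qquad \zeta=N(1-q)-n(1-q_1)=\lambda+(\mu-\lambda)q_1 .$$

Conditioning on which observations are large gives $\mathbf EU=(1-q)\sigma$ and $\mathbf E\{\|U\|^2\}\le1-q$. If $\psi(Y_1)\ne0$, then $Y_1$ is not large, and $U$ is computed from the other $n-1$ observations. Hence $\mathbf E\langle\psi(Y_1),U\rangle=(1-q_1)\langle w,\sigma\rangle$.

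The error equals $(S-Nw)+(U-M)$, and

$$\begin{aligned}
\mathbf E\{\|S-Nw\|^2\}&=\frac nNV-(n-\lambda^2)\|w\|^2,\\
\mathbf E\langle S-Nw,\,U-M\rangle&=\langle w,\lambda M-\zeta\sigma\rangle,\\
\mathbf E\{\|U-M\|^2\}&\le b^2+(1-q)(1-2b\langle u,\sigma\rangle).
\end{aligned}$$

Denote the risk by $R$. Maximizing over $w$ and using $\|\sigma\|\le1$, we get

$$R\le V+b^2+(1-q)(1-2b\langle u,\sigma\rangle)+\frac{\lambda^2b^2-2\lambda\zeta b\langle u,\sigma\rangle+\zeta^2}{n-\lambda^2}.$$

Introduce the quadratic polynomial

$$F(t)=qt^2+(1-q)(t-1)^2+\frac{(\lambda t-\zeta)^2}{n-\lambda^2}=F(0)+K(t^2-2\rho t).$$

Comparing coefficients gives

$$K=\frac n{n-\lambda^2}\ge1,\qquad \rho=1-\Big(1-\frac\mu N\Big)^{n-1}\Big(1-\frac{(1+\lambda)\mu}N\Big).$$

In this notation

$$R\le V+F(b)+2K\rho\, b\,(1-\langle u,\sigma\rangle).\tag{5}$$

*Step 2: the constraints.* Since $g(9/2)\ge4$ and $4\cdot3^{-9/8}>1.162$,

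$$g(t)\ge1.162\,(2t/3)^{9/8}\quad(t\le3/2),\qquad g(t)\ge1.162\quad(t\ge3/2).$$

Let $\alpha=8/11$. We claim that

$$\frac{t^2}{1+t}+\frac{\alpha t^2}{(1+t)^2}\le g(t)\qquad(t\le3/2),\tag{6}$$

$$\frac{\alpha t^2}{(1+t)^2}\le0.251\,g(t)\qquad(t\le3/2),\tag{7}$$

$$ct-\frac12+3.162\,\frac{1-c}2\le g(t)\qquad(t>3/2,\ |c|\le1).\tag{8}$$

The logarithmic derivative of the left side of (6), multiplied by $t$, is

$$\frac2{1+t}+\frac t{1+\alpha+t}\ge1+\frac2{(1+t)(2+t)}>\frac98 .$$

So it suffices to compare with $1.162\,(2t/3)^{9/8}$ at $t=3/2$, where the left side is $0.9+0.36\alpha<1.162$.

The function $t^{7/8}/(1+t)^2$ is largest at $t=7/9$. Thus (7) follows from

$$\alpha\,(7/16)^2<0.1393<0.251\cdot1.162\cdot(14/27)^{9/8}.$$

Finally, (8) is affine in $c$. It holds at $c=1$ because $g(t)\ge t-1/2$, and at $c=-1$ because $g(t)\ge1.162$.

Now $b=N\mathbf E\langle u,Y-\psi(Y)\rangle$, and $\|y-\psi(y)\|=\|y\|^2/(1+\|y\|)$ if $y$ is not large. Apply (6)–(8) with $t=\|Y\|$ and $c=\langle u,Y\rangle/\|Y\|$, and take expectations. By (4),

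$$b+\alpha V+3.162\,\eta\le B+\mu/2,\qquad \alpha V\le0.251\,(B-1.162\mu).$$

Put $b_0=B+\mu/2$ and $b_1=b_0-\alpha V$. As $B\ge8/9$, we obtain

$$\mu\le0.861B,\qquad 3.162\,\eta\le b_1-b,\qquad b_0\ge0.888+0.5\mu,\qquad b_1\ge0.665+0.79\mu.\tag{9}$$

We also need bounds on $\rho$. The number $1-\rho$ is a product of $n$ factors $1-v_i\mu$, where $\sum v_i=1$ and $0<v_i\le1/8$. Bernoulli's inequality gives $1-v_i\mu\ge(1-\mu/8)^{8v_i}$, hence $\rho\le1-(1-\mu/8)^8$. This concave function of $\mu$ lies below its tangent at $\mu=1/2$, and also below $\mu-\frac7{16}\mu^2+\frac7{64}\mu^3$. Since $\mu\le0.861$,

$$\rho\le0.086+0.637\mu,\qquad\rho\le\mu(1-\mu/3).\tag{10}$$

*Step 3: elimination of $\eta$, $b$ and $V$.* By (9) and (10), the last term of (5) is at most

$$4K(1-\mu/3)\,b\eta\le K(1.27-0.42\mu)\,b\,(b_1-b).$$

This does not exceed $F(b_1)-F(b)=K(b_1-b)(b_1+b-2\rho)$, provided that

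$$b_1+b-2\rho-(1.27-0.42\mu)\,b\ge0 .$$

The left side is affine in $b\in[0,b_1]$. At $b=0$ it is at least $0.493-0.484\mu>0$. At $b=b_1$ it is at least

$$(0.73+0.42\mu)(0.665+0.79\mu)-0.172-1.274\mu\ge0.31-0.42\mu+0.33\mu^2>0 .$$

Therefore $R\le V+F(b_1)$. Moreover, (9) and (10) give $b_0+b_1-2\rho\ge1.38>1/\alpha$, so

$$F(b_0)-F(b_1)=K\alpha V(b_0+b_1-2\rho)\ge V.$$

We conclude that $R\le F(b_0)$.

*Step 4: the remaining parameter.* Let $r=(n/N)^n$ and $x=(\mu-\lambda)/2\in[-1/9,\,0.431]$. Then

$$b_0=1+x,\qquad q=r(1-2x/n)^n,\qquad\lambda b_0-\zeta=x(\lambda-2q_1).$$

Also $q_1\ge e^{-\mu}>0.42$, because $N-\mu\ge n-1$. Hence

$$F(b_0)\le q(1+x)^2+x^2\Big(1-q+\frac{4q_1^2}{n-\lambda^2}\Big).$$

Differentiation in $x$ shows that

$$r-q(1+x)^2=\Big(1+\frac2n\Big)r\int_0^x2s\,h(s)\,ds,\qquad h(s)=(1+s)\Big(1-\frac{2s}n\Big)^{n-1}.\tag{11}$$

The function $h$ is decreasing on $[-1/9,\,0.431]$.

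If $x\le0$, then (11) is at least $rx^2\ge e^{-2/9}x^2\ge0.8x^2$. On the other hand, $1-q+4q_1^2/(n-\lambda^2)\le2/9+0.41$. So $F(b_0)\le r$ in this case.

If $x>0$, then (11) is at least

$$\Big(1+\frac2n\Big)r\,h(x)\,x^2=\frac{n+2}N(1+x)\,q_1x^2 .$$

As $q=q_1(n-2x)/N$, it suffices to prove

$$2+x+\frac{2-\lambda(2+x)}N\ \ge\ \frac1{q_1}+\frac{4q_1}{n-\lambda^2}.$$

The left side is at least $2+x+1.4/n$. The right side decreases in $q_1\in(0,1]$, so it is at most $e^\mu+4.02e^{-\mu}/n$. Since $4.02e^{-\mu}>1.4$, the worst case is $n=10$, and we need only

$$2.14+\frac{\mu-\lambda}2-e^\mu-0.402e^{-\mu}\ge0 .$$

This function is concave on the quadrilateral $0\le\lambda\le2/9$, $0\le\mu\le0.861(1-\lambda/2)$. At the two vertices with $\mu=0$ it exceeds $0.6$. At the other two it exceeds $0.03$ (for $\lambda=0$) and $0.07$ (for $\lambda=2/9$). Thus $F(b_0)\le r$ again. □

PROOF OF THEOREM 1. In view of (3), we only have to bound the risk of $m_n^*$.

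The function maximized in (3) vanishes when $\varphi(a)=1$ and tends to zero at infinity. So it has an interior maximum, where its logarithmic derivative is zero. This equation reads

$$\frac{\varphi(a)}{a\varphi'(a)}=1-\frac\lambda2.\tag{12}$$

The condition on the index therefore gives $0<\lambda\le2/9$. With $N=n+\lambda$ we have $\varphi(a)=N/\lambda$, and so $r_n(\varphi)=\theta^2(n/N)^n$.

Let $Y_i=X_i/\tau$ and $g(t)=\varphi(\tau t)/(\tau\varphi'(a))$. By convexity and (12),

$$\varphi(\tau t)\ge\varphi(a)+\varphi'(a)(\tau t-a)=\tau\varphi'(a)\,(t-1/2),$$

so $g$ satisfies the conditions of Lemma 1. For every distribution in $\mathcal D(\varphi)$,

$$N\,\mathbf Eg(\|Y_1\|)\le\frac N{\lambda a\varphi'(a)}=1-\frac\lambda2 .$$

Finally, $m_n^*=\theta(S+U)$ and $m=\theta N\mathbf EY_1$. By Lemma 1,

$$\mathbf E\{\|m_n^*-m\|^2\}\le\theta^2(n/N)^n=r_n(\varphi).\quad\square$$

## 3 Constant of the rate of convergence

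In this section $X$ is real, $1<p<2$, and suprema over distributions are taken subject to $\mathbf E\{|X|^p\}\le1$. For $j=1,2$ let

$$R_{n,j}=\inf_{m_n}\sup\mathbf E\{|m_n-m|^j\}.$$

The least favourable distributions of Corollary 1 produce a bounded expected number of nonzero observations, each of order $n^{1/p}$. This leads us to put $Z_i=n^{-1/p}X_i$, and to let $\nu$ be $n$ times the distribution of $Z_1$. Then

$$\int|z|^p\,d\nu\le1,\qquad\int z\,d\nu=n^\beta m,\qquad\sum_iZ_i=n^\beta\widehat m_n,\tag{13}$$

and the nonzero $Z_i$ resemble a Poisson process with intensity $\nu$.

Accordingly, let $\mathcal M_\Lambda$ be the set of measures $\nu$ on $\mathbb R\setminus\{0\}$ with total mass at most $\Lambda$ and $\int|z|^pd\nu\le1$. Writing $\Pi_\nu$ for a Poisson process with intensity $\nu$, define

$$G_j(\Lambda)=\inf_T\sup_{\nu\in\mathcal M_\Lambda}\mathbf E\Big\{\Big|T(\Pi_\nu)-\int z\,d\nu\Big|^j\Big\},\qquad C_j(p)=\sup_{\Lambda>0}G_j(\Lambda).$$

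We also use the constant

$$A_p=\max_{t>0}\frac{t^\gamma}{1+t}=\gamma^\gamma(1-\gamma)^{1-\gamma}.$$

**Theorem 2** *For $1<p<2$ and $j=1,2$,*

$$\lim_{n\to\infty}n^{j\beta}R_{n,j}=C_j(p).$$

*The constants satisfy*

$$(\beta/e)^\beta\le C_1(p)\le\sqrt{C_2(p)},\qquad\max\{(\gamma/e)^\gamma,\,A_p^2\}\le C_2(p)\le A_p .$$

REMARK. Corollary 1 gives $C_2(p)=(\gamma/e)^\gamma$ for $p\le9/8$. On the other hand, $A_p^2>(\gamma/e)^\gamma$ for $p\ge1.7$. Indeed, the logarithm of their ratio exceeds $0.05$ at $p=1.7$, and its derivative in $\gamma$ is $\log(\gamma/(1-\gamma)^2)$, which is positive from there on. So some restriction on the index is necessary in Theorem 1. We do not know the largest admissible index. Nor do we have a closed form for $C_1(p)$, or for $C_2(p)$ when $p>9/8$. □

Call an estimate *additive* if it has the form $\sum_if_n(X_i)$. The average, its versions truncated at a deterministic level, and the estimate of Hodges and Lehmann are all additive. For $p\ge2$ an additive estimate is therefore minimax in squared error. This fails, even asymptotically, for every $1<p<2$:

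**Theorem 3** *For $1<p<2$,*

$$\liminf_{n\to\infty}\ n^\beta\sup\mathbf E\{|\widehat m_n-m|\}>C_1(p),$$

$$\lim_{n\to\infty}\ n^\gamma\inf_{m_n\ {\rm additive}}\sup\mathbf E\{|m_n-m|^2\}=A_p>C_2(p).$$

REMARK. We compute the additive risk by the method of a hardest subfamily, which Donoho and Liu [10] used for affine estimates of linear functionals. The lower bound $A_p^2$ uses the beta prior of Hodges and Lehmann [11]. □

For the strict inequalities we use the following lemma. It improves a sum by projecting it onto an interval around a more heavily truncated sum.

**Lemma 2** *Let $j\in\{1,2\}$, and let $f$ be measurable with $|f(z)|\le|z|$. Put $S_n=\sum_if(Z_i)$ and $\vartheta=n^\beta m$, and assume that $|\mathbf ES_n-\vartheta|\le1$ whenever $\mathbf E\{|X|^p\}\le1$. Given $\delta,\omega>0$, there are arbitrarily small $\Delta>0$ and estimates $T_n$ such that, for all large $n$ and all these distributions,*

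$$\mathbf E\{|T_n-\vartheta|^j\}-\mathbf E\{|S_n-\vartheta|^j\}\le\begin{cases}-\Delta&\text{if }\nu(|f|>\delta)\ge\omega,\\ \phantom{-}\Delta&\text{otherwise.}\end{cases}$$

PROOF. Let $c=\delta/4$, $W_i=\max(-c,\min(c,f(Z_i)))$ and $W=\sum_iW_i$. For a large integer $k$, let $J$ be the interval with center $W$ and half-length $3ck-1$. Take $T_n$ to be the point of $J$ nearest to $S_n$.

Denote by $d$ and $d'$ the distances of $S_n$ and $\vartheta$ from $J$. Comparison with the point of $J$ nearest to $\vartheta$ gives

$$|T_n-\vartheta|\le|S_n-\vartheta|-d+2d',\qquad|T_n-\vartheta|^2\le|S_n-\vartheta|^2-d^2+2dd'.$$

So for both values of $j$,

$$|T_n-\vartheta|^j\le|S_n-\vartheta|^j-d^j/2+2(d')^j.\tag{14}$$

Below, the implicit constants depend only on $p$, $\delta$ and $\omega$.

By (13), $n\mathbf E\{W_1^2\}\le c^{2-p}$ and $|\mathbf EW-\vartheta|\le1+c^{1-p}$. For $t=c^{-1}\log k$,

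$$\mathbf Ee^{\pm t(W-\mathbf EW)}\le\exp\big(n\mathbf E\{e^{\pm tW_1}-1\mp tW_1\}\big)\le\exp(c^{-p}k).$$

Using $(y^+)^j\le2e^{ty}$, which is valid for $t\ge1$, we obtain

$$\mathbf E\{(d')^j\}\le4\exp\big(c^{-p}k-t(3ck-2-c^{1-p})\big)=k^{-3k}e^{O(k)}.$$

Now suppose that $\nu(|f|>\delta)\ge\omega$. By symmetry we may assume $\nu(f>\delta)\ge\omega/2$. If exactly $k$ of the $f(Z_i)$ exceed $\delta$ and the others lie in $[-c,c]$, then $S_n-W\ge3ck$, so $d\ge1$. Since $\nu(|f|>c)\le c^{-p}$, for all large $n$

$$\mathbf E\{d^j\}\ge\binom nk\Big(\frac\omega{2n}\Big)^k\Big(1-\frac{c^{-p}}n\Big)^n\ge k^{-k}e^{-O(k)}.$$

By (14), the lemma holds with $\Delta=k^{-2k}$ for every sufficiently large $k$. □

PROOF OF THEOREM 2. The losses are convex, so allowing randomized estimates changes none of the minimax risks.

Let $\nu\in\mathcal M_\Lambda$ have total mass $v$, and let $n\ge\Lambda$. Let $Z$ have distribution $\nu/n+(1-v/n)\delta_0$, and put $X=n^{1/p}Z$. If $\Pi_\nu$ has at most $n$ points, complete them with zeros to a list of length $n$ and order the list randomly. Otherwise take $n$ zeros.

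The binomial$(n,v/n)$ and Poisson$(v)$ distributions are within $v^2/n$ in total variation (Le Cam [12]). Hence the same holds for this list and a sample from $Z$. Multiply the list by $n^{1/p}$, apply $n^\beta m_n$, and truncate the result to $[-\Lambda^\beta,\Lambda^\beta]$. This interval contains $\int z\,d\nu$ by Hölder's inequality. It follows that

$$G_j(\Lambda)\le n^{j\beta}R_{n,j}+(2\Lambda^\beta)^j\Lambda^2/n.$$

Thus $\liminf n^{j\beta}R_{n,j}\ge C_j(p)$.

Conversely, given $D_n$, let $\Lambda=n-n^{2/3}$ and draw an independent Poisson$(\Lambda)$ number $Q$. In an infinite sample, the nonzero points among $\Lambda^{-1/p}X_i$, $i\le Q$, would form a Poisson process with intensity $\nu\in\mathcal M_\Lambda$, where $\int z\,d\nu=\Lambda^\beta m$. Use this process if $Q\le n$, and estimate $m$ by $0$ otherwise. Since $|m|\le1$,

$$R_{n,j}\le\Lambda^{-j\beta}G_j(\Lambda)+\mathbf P\{Q>n\}\le\Lambda^{-j\beta}C_j(p)+e^{-n^{1/3}/2}.$$

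This proves the limit relation.

For the upper bound on $C_2(p)$, take $f(z)=z/(1+|z|^p)$ and $S_n=\sum_if(Z_i)$, with $\nu$ as in (13). The variance of $S_n$ is at most $\int f^2d\nu$. Its squared bias is $(\int|z|^pf\,d\nu)^2\le\int|z|^pf^2d\nu$. Therefore

$$\mathbf E\{|S_n-n^\beta m|^2\}\le\int\frac{|z|^{2-p}}{1+|z|^p}\,|z|^p\,d\nu\le A_p.\tag{15}$$

The inequality $C_1(p)\le\sqrt{C_2(p)}$ is Jensen's inequality. The bounds $C_j(p)\ge(j\beta/e)^{j\beta}$ follow from (2) with $\epsilon=j\beta/n$ and $a=\epsilon^{-1/p}$.

Finally, let $a=\Lambda^{-1/p}$ and $\nu=\Lambda(\xi\delta_a+(1-\xi)\delta_{-a})$, where $\xi$ has the beta$(t/2,t/2)$ prior with $t=\sqrt\Lambda$. Given that $Q$ points are observed, the Bayes risk for $2\xi-1$ is $t/((t+1)(t+Q))$. As $\mathbf EQ=\Lambda$, Jensen's inequality gives

$$G_2(\Lambda)\ge\frac{\Lambda^\gamma\,t}{(t+1)(t+\Lambda)}=\Big(\frac{t^\gamma}{1+t}\Big)^2 .$$

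Maximizing over $t$ yields $C_2(p)\ge A_p^2$. □

PROOF OF THEOREM 3. Splitting the $Z_i$ at level $\delta$ and using (13) and Hölder's inequality, we get

$$n^\beta\,\mathbf E\{|\widehat m_n-m|\}\le\delta^{1-p/2}+2\nu(|z|>\delta)^\beta .$$

Choose $\delta$ and $\omega$ so that this is at most $C_1(p)/2$ whenever $\nu(|z|>\delta)<\omega$. Lemma 2, with $f(z)=z$ and $\Delta<C_1(p)/2$, gives for large $n$

$$n^\beta R_{n,1}\le\max\Big\{n^\beta\sup\mathbf E\{|\widehat m_n-m|\}-\Delta,\ \ \frac{C_1(p)}2+\Delta\Big\}.$$

The left side tends to $C_1(p)$, which proves the first statement.

By (15), the normalized additive minimax risk is at most $A_p$. For the converse, take the two distributions of (2) with $\epsilon=t/(n+t)$, $t=\gamma/(1-\gamma)$ and $a=\epsilon^{-1/p}$. By convexity and symmetry we may assume that $f_n$ is odd. With $y=n\epsilon f_n(a)$, the risk under either distribution is

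$$\frac{y^2}t+(y-\epsilon^\beta)^2\ge\frac{\epsilon^\gamma}{1+t}=A_p\,(n+t)^{-\gamma}.$$

So the limit is $A_p$.

It remains to improve on $f(z)=z/(1+|z|^p)$. The set where $|z|^{2-p}/(1+|z|^p)\ge A_p/4$ is compact and does not contain $0$. Hence $|f|>\delta$ on this set for some $\delta>0$. For small enough $\omega$, the integral in (15) is then at most $A_p/2$ whenever $\nu(|f|>\delta)<\omega$. By (15) the bias is at most $\sqrt{A_p}\le1$, so Lemma 2 applies. With $\Delta<A_p/2$ it gives

$$C_2(p)\le\max\{A_p-\Delta,\ A_p/2+\Delta\}<A_p.\quad\square$$

## References

[1] A. Antos. On nonparametric estimates of the expectation. Manuscript, 2000.

[2] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122, 1956.

[3] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.

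[4] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59:7711–7717, 2013.

[5] G. Casella and W. E. Strawderman. Estimating a bounded normal mean. *Annals of Statistics*, 9:870–878, 1981.

[6] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48:1148–1185, 2012.

[7] Y. Cherapanamjeri, N. Tripuraneni, P. L. Bartlett, and M. I. Jordan. Optimal mean estimation without a variance. arXiv:2011.12433, 2020.

[8] R. Degenne and T. Mathieu. Information lower bounds for robust mean estimation. arXiv:2403.01892, 2024.

[9] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44:2695–2725, 2016.

[10] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Annals of Statistics*, 19:668–701, 1991.

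[11] J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Annals of Mathematical Statistics*, 21:182–197, 1950.

[12] L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 10:1181–1197, 1960.

[13] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in $\mathbb R$. In *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*, 2021.

[14] B. P. G. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.

[15] R. Pyke and D. Root. On convergence in $r$-mean of normalized partial sums. *Annals of Mathematical Statistics*, 39:379–381, 1968.
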